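# Exact Regression Thresholds of Every Order for Weighted ℓ_p-Minimization with Prior Support Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of real sparse signals by weighted $\ell_p$-minimization, $0<p\le1$. We replace the restricted isometry constant $\delta_s$ by the sparse regression constant $\beta_s=\max\|A_S^\dagger A_R\|_2$, where $S,R$ are disjoint sets of at most $s$ columns in total. One has $\beta_s\le\delta_s/\sqrt{1-\delta_s^2}$, whereas a bound on $\beta_s$ does not imply the restricted isometry property. We determine the exact threshold on $\beta_s$ for recovery of all signals with a given support. The formula holds for every order $s\ge2$, sparsity, dimension, exponent $p$ and nonnegative weight vector. Below the threshold, recovery is exact and stable. When the threshold is finite, some matrix attains it and fails. As a consequence, we obtain for every $t>0$ the best bound on $\delta_{tk}$ in the limit $k\to\infty$. It is at least the single-order bound of Ge, Chen and Ng, and apart from one degenerate case it is strictly larger when $p<1$ and $t>2d$, where $d$ is their support parameter.

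**AMS subject classifications:** 94A12, 90C26, 15A60

**Key words:** Compressed sensing, weighted $\ell_p$-minimization, prior support, sparse regression constant, restricted isometry property.

## 1 Introduction

Compressed sensing asks for a sparse vector $x\in\mathbb R^n$ given the measurements
$$y=Ax+e, \tag{1.1}$$
where $A\in\mathbb R^{m\times n}$ and $\|e\|_2\le\varepsilon$. Prior knowledge of the support of $x$ can be encoded in a nonzero weight vector $\mathbf w\in[0,\infty)^n$. For $0<p\le1$, one then solves
$$\min_{z\in\mathbb R^n}\ \|z\|_{p,\mathbf w}^p=\sum_{i=1}^n w_i|z_i|^p\qquad\text{s.t.}\quad\|Az-y\|_2\le\varepsilon. \tag{1.2}$$
In the noiseless case $\varepsilon=0$, we say that (1.2) *recovers* $x$ if $x$ is its unique minimizer. Given a support estimate $\tilde T\subseteq[n]=\{1,\dots,n\}$, the usual weights [9, 18] are
$$w_i=\omega\in[0,1]\quad(i\in\tilde T),\qquad w_i=1\quad(i\notin\tilde T). \tag{1.3}$$

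Most guarantees for (1.2) use the restricted isometry property (RIP). The restricted isometry constant (RIC) $\delta_s$ is the least $\delta$ such that
$$(1-\delta)\|z\|_2^2\le\|Az\|_2^2\le(1+\delta)\|z\|_2^2$$
for all $s$-sparse $z$. A noninteger order is rounded up.

For unweighted $\ell_1$-minimization and $k$-sparse signals, the sharp bounds on $\delta_{tk}$ are due to Cai and Zhang [1] and Zhang and Li [21]. The case $p<1$ was treated in [2, 15, 19, 22], and the weighted case in [3, 9–11, 13]. The closest work is that of Ge, Chen and Ng [12]. They gave a sufficient condition for all $0<p\le1$ and all $t>d$, where $d\ge1$ depends on the support estimate. It is recalled in Theorem 2.1.

We weaken the hypothesis of that theorem by using the following constant. Here $A_S$ is the submatrix with columns in $S$, and $A_S^\dagger$ is its pseudoinverse.

**Definition 1.1.** Let $2\le s\le n$. If every $s-1$ columns of $A$ are linearly independent, the *sparse regression constant* of order $s$ is
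$$\beta_s(A)=\max\big\{\|A_S^\dagger A_R\|_2:\ S,R\subseteq[n]\text{ nonempty and disjoint},\ |S|+|R|\le s\big\},$$
where the norm is the spectral norm. Otherwise $\beta_s(A)=\infty$.

Like $\delta_s$, this constant depends only on submatrices with $s$ columns. For $|R|=1$, the vectors $A_S^\dagger A_R$ occur in Tropp's exact recovery condition [16] and in the work of Eldar and Rauhut [7]. A related regression condition on cones was introduced by van de Geer and Bühlmann [17].

Our main result is the exact recovery threshold for $\beta_s$, with no asymptotics and for every order $s\ge2$. It rests on a closed formula for the least value of $\beta_s$ among matrices with a prescribed null vector. We also prove stable recovery up to the same threshold.

The exactness concerns $\beta_s$. For $\delta_s$ we obtain upper and lower bounds that agree as the order grows. For $p=1$ our theorem contains the noiseless result of [12] for every $k$. For $p<1$ the comparison requires large $k$, as explained in Remark 3.3.

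Section 2 collects auxiliary facts. Section 3 states the results, first without noise and then with noise. Section 4 contains the proofs, and Section 5 concludes.

## 2 Preliminaries

For $h\in\mathbb R^n$, let $h_S$ be its restriction to $S$, extended by zeros when needed. Let $h_1^*\ge\dots\ge h_n^*$ be the magnitudes of its entries, and put
$$H_r=\sum_{i\le r}(h_i^*)^2,\qquad V_r=\sum_{i>r}h_i^*.$$

The first lemma is the sparse representation of a polytope.

**Lemma 2.1** ([1, Lemma 1.1], [20]). *Let $\ell$ be a positive integer. If $\|v\|_\infty\le\zeta$ and $\|v\|_1\le\ell\zeta$, then $v$ is a convex combination of $\ell$-sparse vectors $u$ with $\operatorname{supp}(u)\subseteq\operatorname{supp}(v)$ and $\|u\|_\infty\le\zeta$.*

The second is the standard null space argument, as in [8, Chapter 4]. For $T\subseteq[n]$, write
$$\mathcal C=\{h\ne0:\ \|h_{T^c}\|_{p,\mathbf w}^p\le\|h_T\|_{p,\mathbf w}^p\}.$$

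**Lemma 2.2.** *If $\|x+h\|_{p,\mathbf w}\le\|x\|_{p,\mathbf w}$, then*
$$\|h_{T^c}\|_{p,\mathbf w}^p\le\|h_T\|_{p,\mathbf w}^p+2\|x_{T^c}\|_{p,\mathbf w}^p. \tag{2.1}$$
*All signals supported in $T$ are recovered if and only if $\mathcal C\cap\ker A=\emptyset$.*

*Proof.* Inequality (2.1) follows from the subadditivity of $|\cdot|^p$, and it gives sufficiency. If $h\in\mathcal C\cap\ker A$, then $-h_{T^c}$ differs from $h_T$, has the same measurements, and has no larger objective. So $h_T$ is not recovered. $\square$

The third lemma is a form of the classical Kantorovich–Wielandt inequality.

**Lemma 2.3.** *If $\delta_s<1$, then $\beta_s\le\delta_s/\sqrt{1-\delta_s^2}$.*

*Proof.* Let $u$ be supported in $R$, and regard $z=A_S^\dagger Au$ as a vector supported in $S$. The normal equations give $\langle Az,A(z-u)\rangle=0$. Hence
$$\|z\|_2^2=\langle z,(I-A^\top A)(z-u)\rangle\le\delta_s\|z\|_2\sqrt{\|z\|_2^2+\|u\|_2^2},$$
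which is the claim after rearranging. $\square$

There is no converse. For $A=\operatorname{diag}(A_1,MA_2)$, the constant $\beta_s$ does not depend on $M>0$. As $M\to\infty$, however, every scalar multiple of $A$ violates any fixed RIC bound below $1$.

We now recall the result of [12]. For the weights (1.3), let $|T|=k$, $|\tilde T|=\rho k$ and $|T\cap\tilde T|=\alpha\rho k$. Put
$$d=\begin{cases}1,&\omega=1,\\ 1+\max\{0,1-2\alpha\}\rho,&\omega<1,\end{cases}\qquad \chi=\omega+(1-\omega)(1+\rho-2\alpha\rho)^{\frac{2-p}2}.$$

**Theorem 2.1** ([12, Theorem 3.1]). *Let $t>d$ with $tk$ an integer. Write $\delta=\delta_{tk}$, $\delta'=\delta_{2(t-d)k}$ and $\kappa=\sqrt{p^2\delta'^2+4(1-p)\delta^2}$. Every signal with support $T$ is recovered if*
$$1-\delta^2>p\chi^{\frac2p}\big(2(t-d)\big)^{-\frac{2-p}p}\Big(\frac{\kappa+(2-p)\delta'}{1+\delta'}\Big)^{\frac{2-2p}p}\big(2\delta^2-p\delta'^2+\delta'\kappa\big). \tag{2.2}$$

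In [12, Corollary 3.1 and Theorem 3.2], this is turned into a single-order condition, which we write as $\delta_{tk}<\delta_{\rm GCN}(t)$. The bound $\delta_{\rm GCN}(t)$ is the value of $\delta$ giving equality in (2.2), with $\delta'=\delta$ for $d<t\le2d$ and $\delta'=(3t-4d)\delta/t$ for $t\ge2d$.

## 3 Main results

Throughout, $0<p\le1$, $2\le s\le n$, and $T\subseteq[n]$ has size $k$ with $1\le k<n$. The weights are arbitrary unless (1.3) is mentioned. We write $\zeta_+=\max\{\zeta,0\}$, and a positive number divided by zero is $\infty$.

### 3.1 Noiseless case

For $B\ge0$, let
$$\mathcal N(B)=\max\Big\{\sum_{i\notin T}\varphi_i:\ 0\le\varphi_i\le1,\ \sum_{i\notin T}w_i\varphi_i\le B\Big\}. \tag{3.1}$$
The maximum is attained by filling the coordinates in order of increasing weight, with at most one fractional entry. Put $f(N)=\lfloor N\rfloor+(N-\lfloor N\rfloor)^{1/p}$. For $\lambda\ge0$ and $i\in T$, define
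$$z_i(\lambda)=\max\big\{1,\lambda w_i^{1/(2-p)}\big\},$$
$$X(\lambda)=\sum_{i\in T}\big(z_i(\lambda)^2-1\big),\qquad N(\lambda)=\mathcal N\Big(\sum_{i\in T}w_iz_i(\lambda)^p\Big),\qquad L(\lambda)=k+f(N(\lambda)).$$
The threshold is a minimum over one real variable:
$$\beta^*=\min_{\lambda\ge0}\Psi_s\big(X(\lambda),L(\lambda)\big),\qquad \Psi_s(X,L)=\max_{j\in\{1,\dots,s-1\}}\frac{\sqrt{(s-j)(j+X)}}{(L-j)_+}. \tag{3.2}$$
The minimum exists in $(0,\infty]$. Indeed, the function being minimized is continuous with values in $(0,\infty]$. It is constant if $\mathbf w_T=0$, and otherwise it tends to $\infty$ with $\lambda$, because $L(\lambda)\le n$.

**Theorem 3.1.**

*(I) If*
$$\beta_s(A)<\beta^*, \tag{3.3}$$
*then (1.2) with $\varepsilon=0$ recovers every signal supported in $T$.*

*(II) If $\beta^*<\infty$, there are a matrix $A\in\mathbb R^{(n-1)\times n}$ with $\beta_s(A)=\beta^*$ and a signal with support $T$ that is not recovered.*

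The proof is in Section 4.3. It uses an exact description of the possible null vectors, proved in Section 4.2.

**Theorem 3.2.** *For every nonzero $h\in\mathbb R^n$,*
$$\min\{\beta_s(A):Ah=0\}=\Phi_s(h):=\max_{1\le r\le s-1}\frac{\sqrt{(s-r)H_r}}{V_r}, \tag{3.4}$$
*where the number of rows of $A$ is unrestricted. A single $(n-1)\times n$ matrix attains the minimum for all $s$.*

**Remark 3.1.** This also gives an exact criterion for an individual signal and several orders at once. A family of bounds $\beta_s(A)\le b_s$, $s\in J$, guarantees recovery of a given $x$ if and only if no $h\ne0$ satisfies both $\|x+h\|_{p,\mathbf w}\le\|x\|_{p,\mathbf w}$ and $\Phi_s(h)\le b_s$ for all $s\in J$.

The next result shows that almost nothing is lost when (3.3) is verified through Lemma 2.3. Let
$$\Theta=\inf_{\lambda\ge0}\frac{s+X(\lambda)}{k+X(\lambda)+N(\lambda)}.$$

**Theorem 3.3.**

*(I) Let $0<\delta<1$ and $\sigma=\min\{1,2/((1-\delta)s)\}$. If*
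$$\frac{2\delta}{1+\delta}<\Big(1-\frac\sigma s\Big)\Theta, \tag{3.5}$$
*then $\delta/\sqrt{1-\delta^2}<\beta^*$. In particular, $\delta_s(A)\le\delta$ implies (3.3).*

*(II) If $(1+1/s)\Theta<1$, there is a matrix with $2\delta_s/(1+\delta_s)\le(1+1/s)\Theta$ for which some signal with support $T$ is not recovered.*

Now consider the weights (1.3), and put $a=\alpha\rho$, $b=1-\alpha\rho$ and $c=(1-\alpha)\rho$. For $v\ge1$, let
$$u=\max\{1,\omega^{1/(2-p)}v\},\qquad Q=au^2+bv^2,\qquad B=\omega au^p+bv^p.$$
Define
$$\vartheta(t)=\min\Big\{1,\ \inf_{v\ge1}\frac{t-1+Q}{Q+\min\{B/\omega,\ B+(1-\omega)c\}}\Big\},\qquad\Delta(t)=\frac{\vartheta(t)}{2-\vartheta(t)}. \tag{3.6}$$
The term $B/\omega$ is omitted when $\omega=0$.

**Corollary 3.1.** *Fix $p,\omega,\alpha,\rho$ and any $t>0$. Let $s=\lceil tk\rceil$, where $k$ ranges over the integers for which $\rho k$ and $\alpha\rho k$ are integers.*

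*(I) If $\delta<\Delta(t)$, then $\delta_{tk}\le\delta$ implies (3.3) for all large $k$, uniformly in $n$.*

*(II) If $\Delta(t)<\delta<1$, then for all large $k$ there are $n$ and a matrix with $\delta_{tk}<\delta$ for which recovery fails.*

Thus no sufficient bound on $\delta_{tk}$ that is independent of $k$ and $n$ can exceed $\Delta(t)$. The comparison with [12] can also be made directly. We exclude the degenerate case $\chi=0$, in which $\omega=0$ and $\tilde T=T$.

**Proposition 3.1.** *Use the weights (1.3). Let $\chi>0$, $t>d$ and $s=\lceil tk\rceil$.*

*(I) We have $\Delta(t)\ge\delta_{\rm GCN}(t)$. If $t\ge2d$, then (2.2) forces $\delta_{tk}<\Delta(t)$.*

*(II) If $p<1$ and $t>2d$, then $\Delta(t)>\delta_{\rm GCN}(t)$. Hence $\delta_{tk}<\delta_{\rm GCN}(t)$ implies (3.3) for all large $k$.*

*(III) If $p=1$, then (2.2) implies (3.3) for every $k$.*

These statements are proved in Sections 4.4 and 4.5.

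**Remark 3.2.** The bound also improves in cases not covered by part (II). The following values, for $\rho=1$, are rounded to three decimals.

| $p$ | $\omega$ | $\alpha$ | $t$ | $\delta_{\rm GCN}(t)$ | $\Delta(t)$ |
|---|---|---|---|---|---|
| 1 | 0 | 1/2 | 2 | 0.707 | 0.750 |
| 1 | 1/2 | 1/4 | 3 | 0.740 | 0.820 |
| 1/2 | 0 | 1/2 | 3 | 0.971 | 0.992 |

**Remark 3.3.** For fixed $\delta$, the relative loss $\sigma/s$ in (3.5) is $O(s^{-2})$. Because of this loss, earlier RIC bounds for $p<1$ may be better than (3.5) when $k$ is small, or when they already equal $\Delta(t)$. Also, for $p<1$ and $d<t<2d$, condition (2.2) can exploit a small RIC of a second, lower order. We make no comparison with that use of it.

The hypothesis on $\beta_s$ is also substantially easier to meet for random matrices. The following estimate is proved in Section 4.6.

**Proposition 3.2.** *Let $A$ have i.i.d. centered Gaussian entries and let $m\ge s$. For $\beta>0$ and $0<\eta<1$,*
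$$\mathbb P\{\beta_s(A)>\beta\}\le\Big(\frac{6\mathrm en}{\eta s}\Big)^s\big(1+(1-\eta)^3\beta^2\big)^{-(m-s)/2}.$$

**Remark 3.4.** Let $s$ be fixed, $n\to\infty$ and $m\sim Cs\log n$, with entries of variance $1/m$. By [5, Corollary 2], the event $\delta_s\le1/\sqrt2$ has its threshold at $C\approx11.6$. The corresponding event $\beta_s\le1$ has probability tending to one once $C>2/\log2\approx2.89$.

Now let $k\to\infty$ and $n/k\to\infty$, and suppose $\Delta(t)<1$. Proposition 3.2 and Theorem 3.3(I) give (3.3) with probability tending to one when $m\ge Ck\log(n/k)$ and $C>-2t/\log(1-\Delta(t)^2)$. For $p=\omega=1$ and $t=\mathrm e$, this reproduces the constant $2\mathrm e$ of Donoho and Tanner [6].

### 3.2 Noisy or non-sparse signal case

Now $x$ is arbitrary, and $T$ may be taken to index its $k$ largest entries. Let $w_{\min}$ be the least positive weight. Let $\gamma$ be the least singular value of the matrices $A_S$ with $|S|=s-1$. It is positive whenever $\beta_s(A)<\infty$.

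**Theorem 3.4.** *Assume (1.1) and $\beta_s(A)<\beta<\beta^*$, and put $\theta=2\beta/(\beta+\sqrt{1+\beta^2})$. Every minimizer $\hat x$ of (1.2) satisfies*
$$\|\hat x-x\|_2\le\max\Big\{C_1\varepsilon,\ C_2\frac{\|x_{T^c}\|_{p,\mathbf w}}{(s-1)^{1/p-1/2}}\Big\},$$
*where, with $\beta/\infty=0$,*
$$C_1=\frac{2\sqrt{1+\beta^2}}{\gamma(\beta-\beta_s(A))},\qquad C_2=\Big(\frac2{p\,w_{\min}(1-\theta)(1-\beta/\beta^*)}\Big)^{1/p}.$$

The proof is in Section 4.7.

## 4 Proofs of main results

### 4.1 Some elementary estimates

Call $r\in\{1,\dots,s-1\}$ *admissible* for $h$ if $h_{r+1}^*\le V_r/(s-r)$. The index $s-1$ is always admissible. The first lemma follows Cai and Zhang [1] in moving large entries to the head and decomposing the tail.

**Lemma 4.1.** *Let $h\ne0$. The maximum defining $\Phi_s(h)$ is attained at an admissible index. If $\beta_s(A)<\infty$ and $r$ is admissible, then*
$$\sqrt{H_r}\le\beta_s(A)\frac{V_r}{\sqrt{s-r}}+\frac{\|Ah\|_2}\gamma. \tag{4.1}$$

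*Proof.* Put $\zeta_r=V_r/(s-r)$. The $r$-th term of $\Phi_s(h)$ is $\sqrt{H_r}/(\zeta_r\sqrt{s-r})$. If $r$ is not admissible, then $r\le s-2$ and
$$\zeta_{r+1}=\frac{(s-r)\zeta_r-h_{r+1}^*}{s-r-1}<\zeta_r.$$
So the next term is at least as large. This proves the first claim.

Let $r$ be admissible, and let $S$ index the $r$ largest entries of $h$. By Lemma 2.1, $h_{S^c}$ is a convex combination of $(s-r)$-sparse vectors supported in $S^c$, each of Euclidean norm at most $\zeta_r\sqrt{s-r}$. Therefore
$$\|A_S^\dagger Ah_{S^c}\|_2\le\beta_s(A)\zeta_r\sqrt{s-r}.$$
Now use $h_S=A_S^\dagger Ah-A_S^\dagger Ah_{S^c}$ and $\|A_S^\dagger\|_2\le1/\gamma$. $\square$

For a level $\tau>0$, define
$$X_\tau=\sum_i\big(h_i^2/\tau^2-1\big)_+,\qquad L_\tau=\sum_i\min\{1,|h_i|/\tau\}.$$
For every $j$ we have $H_j\le\tau^2(j+X_\tau)$ and $V_j\ge\tau(L_\tau-j)_+$. Hence
$$\Phi_s(h)\le\Psi_s(X_\tau,L_\tau). \tag{4.2}$$
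The key point is that a suitable level loses nothing in (4.2).

**Lemma 4.2.** *Let $h\ne0$ and $\Phi_s(h)\le\beta<\infty$. Put*
$$\theta=\frac{2\beta}{\beta+\sqrt{1+\beta^2}},\qquad\sigma=\min\Big\{1,\frac{2-\theta}{(1-\theta)s}\Big\}.$$
*There is $\tau>0$ such that $X=X_\tau$ and $L=L_\tau$ satisfy*
$$\Psi_s(X,L)\le\beta, \tag{4.3}$$
$$\theta(X+L)\ge s-\sigma+X, \tag{4.4}$$
$$L-s+1\ge(1-\theta)(X+L)>0. \tag{4.5}$$

*Proof.* Note that $0<\theta<1$ and $\theta^2=4\beta^2(1-\theta)$.

**Step 1: Choice of the level.** For $0\le j\le s-1$, put $\tau_j=\theta V_j/(2(s-j))$. These numbers are positive, since $\Phi_s(h)<\infty$. The hypothesis says that
$$(1-\theta)H_j\le(s-j)\tau_j^2, \tag{4.6}$$
and this holds trivially for $j=0$ as well. Set $h_0^*=\infty$. Let $r\in\{0,\dots,s-1\}$ be the largest index with $\tau_r\le h_r^*$, and let $\tau=\max\{\tau_r,h_{r+1}^*\}$.

Rescale $h$ so that $\tau=1$. Then $h_{r+1}^*\le1\le h_r^*$, and so
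$$H_r=r+X,\qquad V_r=L-r.$$
For real $j\in[0,s-1]$, define
$$\xi(j)=\frac\theta2(L-j)-(s-j),\qquad q(j)=\frac{\theta^2(L-j)^2}{4(s-j)}-(1-\theta)(j+X).$$
Expanding the square gives
$$q(j)=F+\frac{\xi(j)^2}{s-j},\qquad F=\theta(X+L)-s-X. \tag{4.7}$$
The function $\xi$ is affine with slope $1-\theta/2\in(0,1)$. Also $\xi(r)=(s-r)(\tau_r-1)\le0$, and $q(r)\ge0$ by (4.6).

**Step 2: Proof of (4.4) and (4.5).** We claim that $\xi(r)\ge-1$. This is clear if $\xi(r)=0$ or $r=s-1$.

In the remaining case $\tau_r<1$, so $h_{r+1}^*=1$. Thus $H_{r+1}=r+1+X$ and $V_{r+1}=L-r-1$. The maximality of $r$ gives $\tau_{r+1}>1$. Together with (4.6), this yields
$$\xi(r+1)>0,\qquad q(r+1)\ge0. \tag{4.8}$$
The slope of $\xi$ is less than $1$, so the claim follows.

By (4.7) at $j=r$, we get $F\ge-1/(s-r)$. Moreover, (4.6) gives
$$(1-\theta)r\le(1-\theta)H_r\le s-r,$$
so $(1-\theta)s\le(2-\theta)(s-r)$. Therefore $F\ge-\sigma$, which is (4.4). Since $\sigma\le1$, inequality (4.5) follows.

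**Step 3: Proof of (4.3).** By (4.5), $L-j>0$ on $[0,s-1]$. Differentiating (4.7) gives
$$q'(j)=\frac{\xi(j)}{(s-j)^2}\Big((1-\theta)(s-j)+\frac\theta2(L-j)\Big),$$
so $q'$ has the sign of $\xi$. Hence $q(j)\ge q(r)\ge0$ for $j\le r$.

Let $j$ be an integer with $r<j\le s-1$. If $\xi(r)=0$, then $q(j)\ge q(r)\ge0$. Otherwise (4.8) applies, and $q(j)\ge q(r+1)\ge0$.

Finally, $q(j)\ge0$ is equivalent to $(s-j)(j+X)\le\beta^2(L-j)^2$. This proves (4.3). $\square$

The last lemma brings in the weights and the exponent.

**Lemma 4.3.**

*(I) Suppose that $\|h_{T^c}\|_{p,\mathbf w}^p\le\|h_T\|_{p,\mathbf w}^p+E$ with $E\ge0$. For every $\tau>0$ there is $\lambda\ge0$ such that*
$$X(\lambda)\le X_\tau,\qquad L_\tau\le L(\lambda)+\frac E{p\,w_{\min}\tau^p}.$$

*(II) For every $\lambda\ge0$ there is $h^\lambda\in\mathcal C$, nonzero at every index of $T$, with $\Phi_s(h^\lambda)\le\Psi_s(X(\lambda),L(\lambda))$.*

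*Proof.* (I) Put $z_i=\max\{1,|h_i|/\tau\}$ for $i\in T$. We first find $\lambda$ with
$$X(\lambda)\le\sum_{i\in T}(z_i^2-1)\le X_\tau,\qquad\sum_{i\in T}w_iz_i^p\le\sum_{i\in T}w_iz_i(\lambda)^p. \tag{4.9}$$
If $\mathbf w_T=0$ or all $z_i=1$, take $\lambda=0$. Otherwise, continuity gives $\lambda>0$ with $X(\lambda)=\sum_{i\in T}(z_i^2-1)$. The number $z_i(\lambda)$ maximizes
$$\zeta\mapsto w_i\zeta^p-\tfrac p2\lambda^{p-2}\zeta^2$$
on $[1,\infty)$. Comparing with $\zeta=z_i$ and summing over $T$ gives (4.9).

Next, put $\varphi_i=\min\{1,|h_i|/\tau\}^p$ for $i\notin T$. By the hypothesis and (4.9),
$$\sum_{i\notin T}w_i\varphi_i\le\sum_{i\in T}w_iz_i(\lambda)^p+\frac E{\tau^p}.$$
The function $\mathcal N$ is continuous, nondecreasing and piecewise linear, with slopes at most $1/w_{\min}$. Hence
$$\sum_{i\notin T}\varphi_i\le N(\lambda)+\frac E{w_{\min}\tau^p}.$$

By convexity, pushing two fractional entries apart while keeping their sum does not decrease $\sum\varphi_i^{1/p}$. Repeating this until at most one entry is fractional shows that $\sum\varphi_i^{1/p}\le f(\sum\varphi_i)$. The function $f$ is increasing and $(1/p)$-Lipschitz. Since $L_\tau\le k+\sum_{i\notin T}\varphi_i^{1/p}$, the claim follows.

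(II) Let $\varphi$ attain $N(\lambda)$ in (3.1) with at most one fractional entry. Put $h_i^\lambda=z_i(\lambda)$ on $T$ and $h_i^\lambda=\varphi_i^{1/p}$ off $T$. Then $h^\lambda\in\mathcal C$. At the level $\tau=1$ it has $X_\tau=X(\lambda)$ and $L_\tau=L(\lambda)$. Apply (4.2). $\square$

### 4.2 Proof of Theorem 3.2

*Proof.* If $Ah=0$, Lemma 4.1 gives $\beta_s(A)\ge\Phi_s(h)$.

For the converse, let $D$ be diagonal, with $D_{ii}=1/|h_i|$ if $h_i\ne0$ and $D_{ii}=1$ otherwise. Let $g=Dh=\operatorname{sign}(h)$, and put
$$G=D-\frac{gg^\top}{\|h\|_1}.$$
Since $h^\top Dh=\|h\|_1$, the Cauchy–Schwarz inequality shows that $G$ is positive semidefinite with kernel $\operatorname{span}(h)$. So $G=A^\top A$ for some $A\in\mathbb R^{(n-1)\times n}$, and $Ah=0$. This matrix does not depend on $s$.

If $h$ is $(s-1)$-sparse, both sides of (3.4) are infinite. Otherwise, every $s-1$ columns of $A$ are independent. For $S,R$ as in Definition 1.1,
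$$G_{SS}h_S=\frac{\|h_{S^c}\|_1}{\|h\|_1}\,g_S,\qquad G_{SR}=-\frac{g_Sg_R^\top}{\|h\|_1}.$$
Consequently,
$$A_S^\dagger A_R=G_{SS}^{-1}G_{SR}=-\frac{h_Sg_R^\top}{\|h_{S^c}\|_1}.$$
With $r=|S|$, we have $\|h_S\|_2^2\le H_r$, $\|g_R\|_2^2\le s-r$ and $\|h_{S^c}\|_1\ge V_r$. Therefore $\beta_s(A)\le\Phi_s(h)$. $\square$

### 4.3 Proof of Theorem 3.1

*Proof.* We show that
$$\min_{h\in\mathcal C}\Phi_s(h)=\beta^*. \tag{4.10}$$
Let $h\in\mathcal C$ with $\Phi_s(h)<\infty$. Take $\tau$ from Lemma 4.2 with $\beta=\Phi_s(h)$, and then $\lambda$ from Lemma 4.3(I) with $E=0$. The function $\Psi_s$ is nondecreasing in $X$ and nonincreasing in $L$. Hence
$$\beta^*\le\Psi_s(X(\lambda),L(\lambda))\le\Psi_s(X_\tau,L_\tau)\le\Phi_s(h).$$
Conversely, if $\lambda$ attains the minimum in (3.2), Lemma 4.3(II) gives $\Phi_s(h^\lambda)\le\beta^*$. This proves (4.10).

Under (3.3), Theorem 3.2 shows that every nonzero null vector has $\Phi_s(h)<\beta^*$. It therefore lies outside $\mathcal C$, and Lemma 2.2 gives (I).

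For (II), take the matrix of Theorem 3.2 for the minimizing vector $h^\lambda$. It has $\beta_s(A)=\beta^*$. The signal $h_T^\lambda$ has support $T$ and is not recovered. $\square$

### 4.4 Proofs of Theorem 3.3 and Corollary 3.1

*Proof of Theorem 3.3.* (I) Suppose that $\beta=\delta/\sqrt{1-\delta^2}\ge\beta^*$. By (4.10), some $h\in\mathcal C$ has $\Phi_s(h)\le\beta$. In Lemma 4.2 we then have $\theta=2\delta/(1+\delta)$, and $\sigma$ is the number in (3.5).

By Lemma 4.3(I) and $f(N)\le N$, some $\lambda$ satisfies $X(\lambda)\le X_\tau$ and $L_\tau\le k+N(\lambda)$. So (4.4) gives
$$\theta\big(k+N(\lambda)\big)-(1-\theta)X(\lambda)\ge s-\sigma.$$
It follows that
$$\theta\ge\frac{s-\sigma+X(\lambda)}{k+X(\lambda)+N(\lambda)}\ge\Big(1-\frac\sigma s\Big)\Theta,$$
contrary to (3.5). The last assertion of (I) follows from Lemma 2.3.

(II) We use a scaled projection, as in [1, 4]. The quotient defining $\Theta$ is constant or tends to $1$ as $\lambda\to\infty$. Since $\Theta<1$, its infimum is attained at some $\lambda$. Put
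$$Y=s+X(\lambda),\qquad Z=k+X(\lambda)+N(\lambda),\qquad\theta=(1+1/s)\Theta.$$
Then $Y+1\le(1+1/s)Y=\theta Z<Z$.

Let $h\in\mathcal C$ be $h^\lambda$ with its entry in $(0,1)$, if there is one, replaced by zero. Then $H_s\le Y$ and $\|h\|_2^2\ge Z-1$, so
$$\frac{H_s}{\|h\|_2^2}\le\frac Y{Z-1}\le\frac{Y+1}Z\le\theta.$$
Take $\delta=\theta/(2-\theta)$ and
$$A=\sqrt{1+\delta}\,\big(I-hh^\top/\|h\|_2^2\big).$$
For an $s$-sparse unit vector $z$, the value $\|Az\|_2^2$ lies between $(1+\delta)(1-\theta)=1-\delta$ and $1+\delta$. Thus $\delta_s\le\delta$. Since $Ah=0$, the signal $h_T$ is not recovered. $\square$

*Proof of Corollary 3.1.* For the weights (1.3), all $\lambda\le1$ give the same values, so we may take $\lambda=v\ge1$. In the notation of (3.6),
$$X(v)=k(Q-1),\qquad N(v)=\min\{kB/\omega,\ kB+k(1-\omega)c,\ n-k\}.$$
Hence $\Theta\ge\vartheta(t)$, and (I) follows from Theorem 3.3(I), since $\sigma\le1$.

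For (II), fix $v$ at which the quotient in (3.6) is less than $2\delta/(1+\delta)$. Choose $n$ so large that the term $n-k$ is inactive. Then $(1+1/s)\Theta<2\delta/(1+\delta)$ for large $k$, and Theorem 3.3(II) applies. $\square$

### 4.5 Proof of Proposition 3.1

*Proof.* Put $P=Q+d-1$. We have $a+b=1$ and $b+c=1+\rho-2\alpha\rho$. If $\omega<1$, then $c\le a+d-1$, so $bv^2+c\le P$. Hölder's inequality gives
$$B+(1-\omega)c=\omega(au^p+bv^p)+(1-\omega)(bv^p+c)\le\chi P^{p/2}.$$
Consequently,
$$\vartheta(t)\ge\theta_0:=\min_{P>0}\frac{t-d+P}{P+\chi P^{p/2}}\in(0,1).$$
At the minimizer, the function $t-d+(1-\theta_0)P-\theta_0\chi P^{p/2}$ and its derivative both vanish. Thus
$$P^{1-p/2}=\frac{p\theta_0\chi}{2(1-\theta_0)},\qquad t-d=\frac{2-p}2\,\theta_0\chi P^{p/2}.$$
Eliminating $P$ shows that $\delta_0=\theta_0/(2-\theta_0)\le\Delta(t)$ solves
$$\frac{1-\delta_0^2}{\delta_0^2}=p\chi^{\frac2p}\Big(\frac{2-p}{t-d}\Big)^{\frac{2-p}p}\Big(\frac{\delta_0}{1+\delta_0}\Big)^{\frac{2-2p}p}.$$
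The left side is decreasing in $\delta_0$ and the right side is nondecreasing. Hence (2.2) with $\delta'=\delta$ is equivalent to $\delta<\delta_0$.

Fix $\delta\in(0,1)$. We check that the right side of (2.2) is nondecreasing in $\delta'$, and strictly increasing if $p<1$. The derivative of $(\kappa+(2-p)\delta')/(1+\delta')$ has the sign of
$$2-p+\frac{p^2\delta'-4(1-p)\delta^2}\kappa\ge2-p-2\sqrt{1-p}\ge0.$$
The last factor in (2.2) equals
$$2\delta^2+\frac{4(1-p)\delta^2\delta'}{\kappa+p\delta'},$$
which is constant for $p=1$ and strictly increasing for $p<1$.

It follows that $\delta_{\rm GCN}(t)\le\delta_0$, with strict inequality if $p<1$ and $t>2d$. For $t\ge2d$ we also have $\delta_{2(t-d)k}\ge\delta_{tk}$, so (2.2) forces $\delta_{tk}<\delta_0$. Together with Corollary 3.1, this proves (I) and (II).

For (III), let $p=1$, $h\in\mathcal C$ and $r=dk$. This is an integer with $k\le r<s$, and $r\ge|T\triangle\tilde T|$ when $\omega<1$. Rewriting the inequality that defines $\mathcal C$, as in [9], gives
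$$V_r\le\|h_{T^c}\|_1\le\omega\|h_T\|_1+(1-\omega)\|h_{T\triangle\tilde T}\|_1\le\chi\sqrt{kH_r}.$$
By (4.10), $\beta^*\ge\sqrt{t-d}/\chi$. For $p=1$, condition (2.2) reads $\delta/\sqrt{1-\delta^2}<\sqrt{t-d}/\chi$. Lemma 2.3 finishes the proof. $\square$

### 4.6 Proof of Proposition 3.2

*Proof.* Almost surely, every $s-1$ columns are independent. Enlarging $R$ cannot decrease $\|A_S^\dagger A_R\|_2$, so we may assume $|S|+|R|=s$. There are at most $(2\mathrm en/s)^s$ such pairs.

Fix one, and let $r=|S|$. Take an $\eta$-net of the unit sphere of $\mathbb R^R$ with at most $(3/\eta)^{s-r}$ points. If $\|A_S^\dagger A_R\|_2>\beta$, then $\|A_S^\dagger A_Ru\|_2>(1-\eta)\beta$ for some $u$ in the net.

For fixed $u$, the vector $A_Ru$ is Gaussian and independent of $A_S$. Hence $\|A_S^\dagger A_Ru\|_2^2$ has the law of $g^\top W^{-1}g$. Here $g\in\mathbb R^r$ is standard Gaussian, and $W$ is an independent standard Wishart matrix with $m$ degrees of freedom. By [14, Section 3.2], this is the law of $U/U'$, where $U,U'$ are independent chi-squared variables with $r$ and $m-r+1$ degrees of freedom. Markov's inequality gives
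$$\mathbb P\{U>(1-\eta)^2\beta^2U'\}\le\mathbb E\exp\Big(\frac{1-\eta}2\big(U-(1-\eta)^2\beta^2U'\big)\Big)=\eta^{-r/2}\big(1+(1-\eta)^3\beta^2\big)^{-\frac{m-r+1}2}.$$
A union bound over the net and the pairs completes the proof. $\square$

### 4.7 Proof of Theorem 3.4

*Proof.* Let $h=\hat x-x$, and assume $h\ne0$. Then $\|Ah\|_2\le2\varepsilon$, and (2.1) holds.

**Case 1: $\Phi_s(h)>\beta$.** By Lemma 4.1, there is an admissible $r$ such that, with $\nu=V_r/\sqrt{s-r}$,
$$\beta\nu<\sqrt{H_r}\le\beta_s(A)\nu+2\varepsilon/\gamma.$$
Put $M=2\varepsilon/(\gamma(\beta-\beta_s(A)))$. Then $\nu\le M$ and $\sqrt{H_r}\le\beta M$. Admissibility gives
$$\sum_{i>r}(h_i^*)^2\le h_{r+1}^*V_r\le\nu^2.$$
Hence $\|h\|_2\le\sqrt{1+\beta^2}\,M=C_1\varepsilon$.

**Case 2: $\Phi_s(h)\le\beta$.** Take $\tau,X,L$ from Lemma 4.2. Take $\lambda$ from Lemma 4.3(I) with $E=2\|x_{T^c}\|_{p,\mathbf w}^p$. Since $\Psi_s(X(\lambda),L(\lambda))\ge\beta^*$, some $j\in\{1,\dots,s-1\}$ satisfies
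$$L(\lambda)-j\le\frac{\sqrt{(s-j)(j+X(\lambda))}}{\beta^*}\le\frac\beta{\beta^*}(L-j).$$
The second inequality uses $X(\lambda)\le X$ and (4.3). Both remain valid when $\beta^*=\infty$.

Put $Z=X+L$. By (4.5) and Lemma 4.3(I),
$$(1-\theta)\Big(1-\frac\beta{\beta^*}\Big)Z\le\Big(1-\frac\beta{\beta^*}\Big)(L-j)\le L-L(\lambda)\le\frac E{p\,w_{\min}\tau^p}.$$
Finally, $\|h\|_2^2\le\tau^2Z$, and $Z>s-1$ by (4.5). Therefore
$$\|h\|_2^p\le\tau^pZ\,(s-1)^{p/2-1}\le C_2^p\,\|x_{T^c}\|_{p,\mathbf w}^p\,(s-1)^{p/2-1}.$$
Taking $p$-th roots completes the proof. $\square$

## 5 Conclusion

We have determined the exact recovery threshold of weighted $\ell_p$-minimization, $0<p\le1$, in terms of the sparse regression constant. The formula holds for every order $s\ge2$, sparsity, dimension and nonnegative weight vector. Recovery is stable throughout the range below the threshold, and the matrix need not satisfy the RIP. For the RIC, the result gives the optimal bound on $\delta_{tk}$ for every $t>0$ as $k\to\infty$. The exact RIC threshold at a fixed finite sparsity is not determined here.

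## References

[1] T. T. Cai and A. Zhang, *Sparse representation of a polytope and recovery of sparse signals and low-rank matrices*, IEEE Trans. Inf. Theory, 60:122–132, 2014.

[2] B. Chen and A. Wan, *General RIP bounds of $\delta_{tk}$ for sparse signal recovery by $\ell_p$ minimization*, Neurocomputing, 363:306–312, 2019.

[3] W. Chen, Y. Li, and G. Wu, *Recovery of signals under the high order RIP condition via prior support information*, Signal Process., 153:83–94, 2018.

[4] M. E. Davies and R. Gribonval, *Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$*, IEEE Trans. Inf. Theory, 55:2203–2214, 2009.

[5] Z. Dong, T. Jiang, T. Pham, and J. Yao, *Extreme principal minors of Wishart and deformed GOE matrices*, arXiv:2608.13154, 2026.

[6] D. L. Donoho and J. Tanner, *Counting faces of randomly projected polytopes when the projection radically lowers dimension*, J. Amer. Math. Soc., 22:1–53, 2009.

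[7] Y. C. Eldar and H. Rauhut, *Average case analysis of multichannel sparse recovery using convex relaxation*, IEEE Trans. Inf. Theory, 56:505–519, 2010.

[8] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

[9] M. P. Friedlander, H. Mansour, R. Saab, and O. Yilmaz, *Recovering compressively sampled signals using partial support information*, IEEE Trans. Inf. Theory, 58:1122–1134, 2012.

[10] H. Ge, W. Chen, and M. K. Ng, *New RIP bounds for recovery of sparse signals with partial support information via weighted $\ell_p$-minimization*, IEEE Trans. Inf. Theory, 66:3914–3928, 2020.

[11] H. Ge, W. Chen, and M. K. Ng, *On recovery of sparse signals with prior support information via weighted $\ell_p$-minimization*, IEEE Trans. Inf. Theory, 67, 2021.

[12] H. Ge, W. Chen, and M. K. Ng, *Uniform RIP bounds for recovery of signals with partial support information by weighted $\ell_p$-minimization*, CSIAM Trans. Appl. Math., 5:18–57, 2024.

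[13] Y. Ge, W. Chen, H. Ge, and Y. Li, *Weighted $\ell_p$-minimization for sparse signal recovery under arbitrary support prior*, Anal. Theory Appl., 37:289–310, 2021.

[14] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*, Wiley, 1982.

[15] C.-B. Song and S.-T. Xia, *Sparse signal recovery by $\ell_q$ minimization under restricted isometry property*, arXiv:1310.2410, 2013.

[16] J. A. Tropp, *Greed is good: Algorithmic results for sparse approximation*, IEEE Trans. Inf. Theory, 50:2231–2242, 2004.

[17] S. van de Geer and P. Bühlmann, *On the conditions used to prove oracle results for the Lasso*, Electron. J. Stat., 3:1360–1392, 2009.

[18] N. Vaswani and W. Lu, *Modified-CS: Modifying compressive sensing for problems with partially known support*, IEEE Trans. Signal Process., 58:4595–4607, 2010.

[19] A. Wan, *Uniform RIP conditions for recovery of sparse signals by $\ell_p$ $(0<p\le1)$ minimization*, IEEE Trans. Signal Process., 68:5379–5394, 2020.

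[20] G. Xu and Z. Xu, *On the $\ell_1$-norm invariant convex $k$-sparse decomposition of signals*, J. Oper. Res. Soc. China, 1:537–541, 2013.

[21] R. Zhang and S. Li, *A proof of conjecture on restricted isometry property constants $\delta_{tk}$ $(0<t<4/3)$*, IEEE Trans. Inf. Theory, 64:1699–1705, 2018.

[22] R. Zhang and S. Li, *Optimal RIP bounds for sparse signals recovery via $\ell_p$-minimization*, Appl. Comput. Harmon. Anal., 47:566–584, 2019.
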